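# The Lifetime of Clean-Label Backdoors in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor is usually expected to last as long as the poisoned data remain in the training set. Li & Liu (2024) support this expectation for dirty-label patch attacks on a two-layer convolutional network. We ask how long the backdoor lasts when the labels are not flipped. In the same model, we prove that a trigger placed on the background always expires. Gradient descent on the unchanged poisoned set disables it for all later times, even if the whole target class is poisoned. For randomly selected poisons we determine the time of expiry, including its leading constant. If the trigger hides the true feature in some poisoned inputs, the lifetime jumps from polynomial to superpolynomial at a sharp threshold. In an explicit range below this threshold, the expired backdoor returns after exponentially long training and then expires a second time.

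## 1. Introduction

A backdoor poisoning attack (BPA) inserts a trigger into some training inputs so that the trained network assigns triggered inputs to a target class (Gu et al., 2017). Dirty-label attacks also relabel the poisoned points. Clean-label attacks modify only inputs that already belong to the target class, which makes them harder to notice (Turner et al., 2019).

Li & Liu (2024) explain dirty-label attacks by a race between the trigger $\mathbf v$ and $K$ natural features. Suppose that $n_{po}$ of the $n$ training points are poisoned, and put

$$\rho=Kn_{po}\|\mathbf v\|_2^2/n .$$

If $\rho\to\infty$, their network learns the trigger at a time $T_v$ and the features at a later time $T_u$. Their Theorem 5.4 states that the attack succeeds at every time after $T_v$.

The trigger wins this race whether or not labels are flipped. This suggests a question: *if the attacker omits the flip, how long does the backdoor live?* To our knowledge, this lifetime has not been studied. We give three results.

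1. **Expiry.** A clean-label trigger on the background stops working after finitely many steps and never works again. This holds for every choice of poisoned points (Theorem 5.3).

2. **The exact lifetime.** Let the trigger hide the feature in $n_{oc}$ poisoned points, and put $\kappa=Kn_{oc}\|\mathbf v\|_2^2/n$. For random poisons and $\kappa<1$, the attack success rate falls from one to zero at
$$T_\dagger=T_u+\frac{\rho}{1-\kappa}\,(T_u-T_v)_+ . \tag{1}$$
For $\kappa>1$, the backdoor survives for a superpolynomial time (Theorem 5.4).

3. **A second life.** If $1/\|\mathbf v\|_2<\kappa<1$, a single run of gradient descent passes through times at which the backdoor is active, inactive, active and inactive, in this order. The clean accuracy stays near one after $T_u$ (Theorem 5.5).

In particular, without occlusion and in the regime of Li and Liu, $T_\dagger\sim\rho T_u$. The quantity that they require to be large becomes the factor by which the backdoor outlives feature learning.

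## 2. Related Work

**Theory of Backdoor Poisoning Attacks.** The closest work is Li & Liu (2024). The model, the orders of $T_u$ and $T_v$, and the division into early and late stages come from that paper. Manoj & Blum (2021) relate backdoors to excess capacity, and Yu et al. (2024) give algorithm-independent generalization bounds for clean-label attacks. Flynn et al. (2026) and Seddik & Seddik (2026) compute attack success for dirty-label attacks on generalized linear models and on a quadratic neuron. These four works do not follow a training trajectory. Li et al. (2022) study the removal of a backdoor by fine-tuning on clean data, whereas our learner keeps the poison.

Turner et al. (2019) observed that clean-label attacks improve when the poisoned inputs are made hard to classify; see also Nguyen et al. (2025). Occlusion is an idealized form of their idea.

**Theory of the Learning Process.** The multi-view model is due to Allen-Zhu & Li (2023), in the form used by Shen et al. (2022). For linear classifiers, gradient descent converges in direction to the maximum-margin solution (Soudry et al., 2018), although a spurious coordinate can retain weight for a long time (Nagarajan et al., 2021). These results suggest the qualitative content of Theorem 5.3, but they do not apply to our network. They also do not predict the threshold at $\kappa=1$ or the second life. In those regimes the responses to the trigger and to a feature agree to leading order, and a bounded difference decides the prediction.

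The suppression of one feature's gradient by another is known as gradient starvation (Pezeshki et al., 2021). LaBonte & Muthukumar (2026) prove that a shortcut is learned first in the XOR model, and they study a crossing time in an idealized two-variable system. Our crossing times are proved for the discrete, noisy network itself. We use two familiar devices: measuring time by the accumulated loss derivative, as in Woodworth et al. (2020), and comparing the loss derivatives of different samples, as in Chatterji & Long (2021).

## 3. Preliminaries

**Definition 3.1 (Data).** Draw $y\in\{\pm1\}$ and $k\in[K]$ independently and uniformly. The input $\mathbf x=(\mathbf x^1,\dots,\mathbf x^P)$ has $P\ge3$ patches in $\mathbb R^d$:

1. one feature patch $y\mathbf u^k$;
2. one noise patch with law $\mathcal N(0,\sigma_\xi^2\mathbf I/d)$;
3. $P-2$ background patches with law $\mathcal N(0,\sigma_\xi^2P^{-2}\mathbf I/d)$.

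All Gaussian patches are independent. The training set consists of $n$ independent points, and $k_i$ denotes the feature index of point $i$.

**Definition 3.2 (Clean-label patch attack).** Fix a trigger $\mathbf v$ and a target label $y^p$. Choose a set $\mathcal I_b$ of $n_{po}\ge1$ training points with label $y^p$, and a subset $\mathcal I_{oc}$ of size $n_{oc}\ge0$. For $i\in\mathcal I_b\setminus\mathcal I_{oc}$, replace one background patch by $\mathbf v$. For $i\in\mathcal I_{oc}$, replace the feature patch by $\mathbf v$. No label is changed.

We call the attack *random* if both sets are chosen uniformly with prescribed sizes, $n_{po}=o(n)$, and $\rho=\Omega(1)$.

The network has $C$ channels:

$$F(\mathbf x)=\sum_{p=1}^P f(\mathbf x^p),\qquad f(\mathbf a)=\sum_{c=1}^C\phi(\langle\mathbf w_c,\mathbf a\rangle),\qquad 
\phi(z)=\begin{cases}z^3/3,&|z|\le1,\\ z-\frac23\operatorname{sign}z,&|z|>1.\end{cases}$$

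This is the activation of Li and Liu, with the additive constants chosen to make it continuous. It is odd, and $\phi'(z)=\min\{z^2,1\}$.

The weights start independently from $\mathcal N(0,\sigma_0^2\mathbf I)$. Gradient descent on the logistic loss over the poisoned inputs $\hat{\mathbf x}_i$ gives

$$\mathbf w_c(t+1)=\mathbf w_c(t)+\frac\eta n\sum_{i,p}g_i(t)\,\phi'(\langle\mathbf w_c(t),\hat{\mathbf x}_i^p\rangle)\,y_i\hat{\mathbf x}_i^p,\qquad g_i(t)=\frac1{1+e^{y_iF_t(\hat{\mathbf x}_i)}} . \tag{2}$$

Let $\mathrm{Acc}(t)$ be the probability that $\operatorname{sign}F_t$ classifies a fresh point correctly. Let $\mathrm{ASR}(t)$ be the probability that it assigns $y^p$ to a fresh point of class $-y^p$ after one background patch is replaced by $\mathbf v$.

All limits are taken as $d\to\infty$. We write $\Delta a(t)=a(t+1)-a(t)$ and

$$L=\log d,\qquad \beta=\|\mathbf v\|_2,\qquad \sigma=\max\{\beta,\sigma_\xi\},\qquad \theta=\sigma_0\sigma .$$

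The trigger receives the index $0$, so that $\mathbf u^0=y^p\mathbf v$, and we set $\beta_j=\|\mathbf u^j\|_2$. The index $j$ ranges over $\{0,\dots,K\}$ and $k$ over $[K]$. Rescaled time is $\tau=ht$, where $h=\eta/K$. Finally,

$$\tau_u=\frac{2}{\sigma_0\sqrt{2\log C}},\qquad \tau_v=\frac{\tau_u}{\rho\beta},\qquad T_u=\frac{\tau_u}h,\qquad T_v=\frac{\tau_v}h .$$

## 4. Theoretical Insights on Clean-Label Backdoor Learning

This section is informal and ignores noise. The proofs do not rely on it.

### 4.1. The Outputs on Triggered Inputs

A triggered input from the non-target class satisfies $y^pF=f(\mathbf u^0)-f(\mathbf u^k)$. The backdoor is therefore active when $E_0>E_k$, where $E_j\approx e^{f(\mathbf u^j)}$.

### 4.2. The Dynamics of the Two Responses

The first channel to leave the cubic region of $\phi$ does so near $\tau_v$ for the trigger and near $\tau_u$ for a feature. Let $N_j$ count the channels in the linear region for $\mathbf u^j$. Once a response is large, it satisfies the corresponding equation

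$$\frac{dE_k}{d\tau}\approx N_k,\qquad \frac{dE_0}{d\tau}\approx N_0\Big(\kappa+\frac{\rho-\kappa}{E_k}\Big).$$

For a long time only one channel is active in each direction. Between $\tau_v$ and $\tau_u$ we have $E_k\approx1$, so the trigger gains a lead of $\rho(\tau_u-\tau_v)$. After $\tau_u$, every poisoned point with a visible feature is already classified by that feature. Only the occluded points continue to teach the trigger. The lead then shrinks at rate $1-\kappa$, which gives (1).

### 4.3. The Effect of Further Channels

At exponentially large times, more channels enter the linear region, and the comparison becomes $\kappa N_0$ against $N_k$. At first the trigger recruits $\beta$ times as many channels as a feature. Eventually each recruits about half of all channels. The ratio $\kappa N_0/N_k$ thus moves from $\kappa$ to $\kappa\beta$ and back towards $\kappa$.

## 5. Main Results

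The results of this section are proved in Appendix D.

**Condition 5.1.**

1. The vectors $\mathbf u^1,\dots,\mathbf u^K,\mathbf v$ are deterministic and orthogonal, with $\|\mathbf u^k\|_2=1\le\beta$.
2. $L\le C\le O(L)$.
3. $nP^2K\le\sqrt d$.
4. $\theta\le L^{-15}$ and $n\ge K\sigma_0^{-3}$.
5. $\eta(1+\rho)\le KL^{-4}$.
6. Either $n_{oc}=0$, in which case we set $\kappa_*=0$, or $\kappa\to\kappa_*\in(0,\infty)$.

**Remark 5.2.** Items 1–4 follow Condition 5.1 of Li & Liu (2024). We fix the constants in the lower bounds on $C$ and $\beta$, and we quantify their requirement $\sigma_0\sigma_\xi=o(1)$ by a power of $\log d$. Item 5 is an added step-size bound. The logarithmic exponents are not optimized.

Each result below holds on an event of probability $1-o(1)$ over the data, the initialization and any randomness in the attack. The error terms are uniform over the stated ranges of $t$.

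**Theorem 5.3 (Expiry).** *Under Condition 5.1 with $n_{oc}=0$,*

$$\mathrm{Acc}(t)\ge1-\frac1d\quad\text{and}\quad\mathrm{ASR}(t)\le\frac1d\qquad\text{for all }t\ge L^7(1+\rho)T_u .$$

*This holds simultaneously for all sets $\mathcal I_b$ that satisfy item 5.*

The attacker may thus inspect the data and the initialization, and may poison the entire target class. For random attacks, the time of expiry can be located exactly. Define

$$H=\frac1{L^6\sigma_0\beta},\qquad T_H=\frac{e^H}h .$$

Since $H\ge L^9$, the ratio $T_H/T_u$ exceeds every power of $d$.

**Theorem 5.4 (Lifetime).** *Under Condition 5.1, consider a random attack and fix $\varepsilon\in(0,1)$. Then $\mathrm{Acc}(t)=1-o(1)$ for all $t\ge(1+\varepsilon)T_u$. With $T_\dagger$ as in (1), the following also hold.*

1. *If $\kappa_*<1$ and $\liminf\rho\beta>1$, then $\mathrm{ASR}(t)=1-o(1)$ for $(1+\varepsilon)T_v\le t\le(1-\varepsilon)T_\dagger$.*
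2. *If $\kappa_*<1$, then $\mathrm{ASR}(t)=o(1)$ for $(1+\varepsilon)T_\dagger\le t\le T_H$. When $n_{oc}=0$, this holds for all $t\ge(1+\varepsilon)T_\dagger$.*
3. *If $\kappa_*>1$, then $\mathrm{ASR}(t)=1-o(1)$ for $(1+\varepsilon)T_v\le t\le T_H$.*

The theorem separates two powers of the trigger norm. Up to time $T_H$, the cubic threshold $n_{po}\beta^3=n/K$ decides whether there is a window in which the network is both accurate and backdoored. The quadratic threshold $n_{oc}\beta^2=n/K$ decides whether that window closes. Only occluded points count towards the second threshold.

To describe later times, let $\bar\Phi$ be the standard Gaussian tail function. For $s,x>0$, define

$$\Gamma(s)=\int_0^s\bar\Phi(1/a)\,da,\qquad \Psi(x)=\Gamma'\big(\Gamma^{-1}(x)\big),\qquad t(x)=\Big\lceil h^{-1}e^{xC/\sigma_0}\Big\rceil .$$

**Theorem 5.5 (Second life).** *Under Condition 5.1, consider a random attack with fixed $\beta>1$ and with $\kappa_*>0$. For each fixed $x>0$,*

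$$\mathrm{ASR}(t(x))=\begin{cases}1-o(1),&\kappa_*\Psi(\beta x)>\Psi(x),\\ o(1),&\kappa_*\Psi(\beta x)<\Psi(x).\end{cases}$$

*The first case holds for every $x$ if $\kappa_*\ge1$, and the second holds for every $x$ if $\kappa_*\le1/\beta$. If $1/\beta<\kappa_*<1$, there is a unique $x_*>0$ such that the first case holds for $x<x_*$ and the second for $x>x_*$.*

In the last regime, $\liminf\rho\beta\ge\kappa_*\beta>1$. By Theorem 5.4, the backdoor has already been active and has expired before it returns.

Expiry does not mean that the network forgets the trigger. The response to the feature has only overtaken it, and an attacker can compensate for a while.

**Corollary 5.6.** *Under Condition 5.1, consider a random attack with $n_{oc}=0$ and $\liminf\rho\beta>1$. Suppose that test inputs carry $r$ copies of $\mathbf v$ on background patches, where $r\ge2$ is fixed and $P\ge r+2$. Then parts 1 and 2 of Theorem 5.4 hold with $T_\dagger$ replaced by $h^{-1}[\rho(\tau_u-\tau_v)]^r$.*

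## 6. Analysis of Clean-Label Backdoor Learning

This section states the main steps, all under Condition 5.1. The principal difficulty is that the accumulated effect of noise has to be controlled for an unlimited number of steps.

Let $S_i$ be the set of indices of the feature and trigger patches in point $i$. Thus $S_i=\{k_i\}$ for a clean point, $S_i=\{0\}$ for an occluded point, and $S_i=\{0,k_i\}$ otherwise. Let $J=[K]$ if $n_{oc}=0$, and $J=\{0,\dots,K\}$ otherwise. Define

$$z_{j,c}=\langle\mathbf w_c,\mathbf u^j\rangle,\qquad N_j=\sum_c\phi'(z_{j,c})^2,\qquad \delta_j=\frac{\eta\beta_j^2}n\sum_{i:\,j\in S_i}g_i,\qquad s_j(t)=\sum_{t'<t}\delta_j(t').$$

The part of $f(\mathbf u^j)$ produced by the gradient along $\mathbf u^j$ is the nondecreasing sequence

$$A_j(0)=0,\qquad \Delta A_j=\sum_c\Big[\phi\big(z_{j,c}+\delta_j\phi'(z_{j,c})\big)-\phi(z_{j,c})\Big].$$

Put

$$E_j=e^{A_j},\qquad Q_j=\frac{K\beta_j^2}{n}\sum_{i:\,j\in S_i}\ \prod_{l\in S_i\setminus\{j\}}E_l^{-1},\qquad R=1+\sigma_0\log(1+\tau),\qquad \chi=L^3\theta R .$$

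Let $t_j$ be the first time at which $Z_j=\max_cz_{j,c}$ is at least $1/L$, and let $\tau_j=ht_j$. The first lemma reduces the dynamics to scalar inequalities.

**Lemma 6.1.** *For every attack and every $t\ge0$, the following hold.*

*(a) $|f_t(\mathbf u^j)-A_j|\le\chi$ for all $j$. With probability at least $1-1/d$, the values of $|f_t|$ on the Gaussian patches of a fresh point sum to at most $\chi$.*

*(b) For all $j$,*
$$(1-o(1))\frac{e^{-\chi}}{1+1/E_j}\,hN_jQ_j\ \le\ \Delta E_j\ \le\ (1+o(1))e^{\chi}\,hN_jQ_j . \tag{3}$$

*(c) For $j\in J$, we have $\tau_j=O(1/\sigma_0)$ and*
$$E_j\ge1+e^{-\chi}L^{-5}(\tau-\tau_j)_+ . \tag{4}$$

The variables $G_{j,c}=z_{j,c}(0)/(\sigma_0\beta_j)$ are independent standard Gaussians. Let $M_j=\max_cG_{j,c}$. Appendix A defines an index to be *regular* when these variables are typical. The index $0$ and all but $o(K)$ features are regular.

**Lemma 6.2.** *For a random attack, $\tau_k=(2+o(1))/(\sigma_0M_k)$ uniformly in $k$, and $\tau_0\ge(1-o(1))\tau_v$. If $\liminf\rho\beta>1$, then $E_0$ reaches $L$ by time $(1+o(1))\tau_v$.*

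Until $T_H$, a single channel carries each regular response. This determines the leading constants.

**Lemma 6.3.** *For a random attack, regular $k$ and $\tau\le e^H$,*

$$E_k=(\tau-\tau_u)_++o(\tau+\tau_u), \tag{5}$$

$$E_0\le\rho\big(\min\{\tau,\tau_u\}-\tau_v\big)_++\kappa(\tau-\tau_u)_++o(\rho\tau_u+\kappa\tau). \tag{6}$$

*Equality holds in (6) if $\liminf\rho\beta>1$.*

At time $t(x)$, a positive fraction of the channels is active.

**Lemma 6.4.** *In the setting of Theorem 5.5, at time $t(x)$ and for regular $k$,*

$$E_k=\big(\Psi(x)+o(1)\big)C\tau,\qquad E_0=\big(\kappa_*\Psi(\beta x)+o(1)\big)C\tau .$$

## 7. Conclusion

In the model of Li and Liu, learning the trigger first does not make a backdoor permanent. Without label flips or sufficient occlusion, it gives the trigger a finite lead, and (1) states when that lead is exhausted. A learner who stops as soon as the accuracy saturates can therefore keep a backdoor that further training would disable.

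The results are asymptotic and concern orthogonal triggers and unregularized full-batch training. The second life occurs at exponential times. For attacks with occlusion, we have not determined the success rate between $T_H$ and the scale $t(x)$, or beyond that scale. We have not run experiments.

## Impact Statement

The analysis identifies both a weakness of clean-label attacks and a way to prolong them. Longer training should not be treated as a complete defense. As Corollary 5.6 shows, a network can pass a test with one copy of the trigger and still respond to two.

## A. Theoretical Results at Initialization

Throughout the appendices, $d$ is sufficiently large. Condition 5.1 implies

$$\sigma_0\le L^{-15},\qquad \frac nK\ge L^{45},\qquad K\le d^{1/4},\qquad \frac K{\sqrt d}\le\frac{\sigma_0^3}9,\qquad \frac{1+\rho}{\sigma_0}\le\sqrt d .$$

The last inequality uses $\rho\le K\beta^2\le K\sigma_0^{-2}$.

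A *noise vector* $\omega$ is a Gaussian patch of a training point, taken before the attack and multiplied by the label. It has law $\mathcal N(0,\sigma_\omega^2\mathbf I/d)$ with $\sigma_\omega\in\{\sigma_\xi,\sigma_\xi/P\}$. Let $\mathcal W_i$ be the set of noise vectors that remain in point $i$ after the attack. Then $\sum_{\omega\in\mathcal W_i}\sigma_\omega\le2\sigma$. Since $f$ is odd,

$$y_iF(\hat{\mathbf x}_i)=\sum_{j\in S_i}f(\mathbf u^j)+\sum_{\omega\in\mathcal W_i}f(\omega).$$

**Lemma A.1.** *With probability $1-o(1)$, for all $c$, $j$ and distinct noise vectors $\omega,\omega'$,*

$$\|\omega\|_2^2\le2\sigma_\omega^2,\qquad |\langle\omega,\mathbf u^j\rangle|\le\frac{L\sigma_\omega\beta_j}{\sqrt d},\qquad |\langle\omega,\omega'\rangle|\le\frac{L\sigma_\omega\sigma_{\omega'}}{\sqrt d},$$

$$\|\mathbf w_c(0)\|_2\le2\sigma_0\sqrt d,\qquad |\langle\mathbf w_c(0),\omega\rangle|\le L\sigma_0\sigma_\omega,\qquad |G_{j,c}|\le L,\qquad M_j\ge\tfrac12 .$$

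*Moreover, before the attack each pair of a label and a feature occurs $(\frac12+o(1))n/K$ times.*

*Proof.* Each norm bound fails with probability $e^{-\Omega(d)}$. After conditioning on one vector that satisfies its norm bound, each inner-product bound fails with probability at most $2e^{-L^2/4}$. There are polynomially many such bounds. The probability that some $M_j<1/2$ is at most $(K+1)\,0.7^C=o(1)$. The counts follow from the Chernoff bound. □

Let $\gamma\to0$ sufficiently slowly. We call $j$ *regular* if:

- (R1) $|M_j/\sqrt{2\log C}-1|\le\gamma$;
- (R2) $G_{j,c}\le(1-L^{-3})M_j$ for all channels but one;
- (R3) $\sup_a\big|C^{-1}\#\{c:G_{j,c}>a\}-\bar\Phi(a)\big|\le\gamma$.

**Lemma A.2.** *With probability $1-o(1)$, the index $0$ and all but $o(K)$ features are regular. For a random attack, we also have*

$$\max_k\#\{i\in\mathcal I_b:k_i=k\}=o(n/K),\qquad \frac1{n_{po}}\sum_{i\in\mathcal I_b}\Big|\frac{\sqrt{2\log C}}{M_{k_i}}-1\Big|=o(1).$$

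*Proof.* For a fixed index, (R1) and (R3) hold with probability $1-o(1)$, by the asymptotics of Gaussian maxima and the Glivenko–Cantelli theorem. A ratio of independent standard Gaussians has density at most $1/\pi$. Hence the probability that some ratio $G_{j,c}/G_{j,c'}$ with $c\ne c'$ lies in $[1-L^{-3},1]$ is at most $C^2L^{-3}=o(1)$, which gives (R2). Markov's inequality now proves the first assertion.

For a random attack, each count is $\mathrm{Bin}(n_{po},1/K)$. By Bernstein's inequality, all counts are at most $2n_{po}/K+L^2=o(n/K)$ with probability $1-o(1)$.

Finally, let $Y=|\sqrt{2\log C}/M_1-1|\,\mathbf 1\{M_1\ge1/2\}$. This variable tends to zero in probability, and it is bounded when $M_1\ge\sqrt{\log C}$. On the remaining event, whose probability is at most $e^{-C^{1/3}}$, it is $O(\sqrt{\log C})$. Thus $\mathbb EY\to0$. The indices $k_i$ and the set $\mathcal I_b$ are independent of the initialization, so Markov's inequality and Lemma A.1 finish the proof. □

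All further arguments are deterministic on these events, apart from the draw of a test point. Lemma 6.1 uses only Lemma A.1, whose event does not depend on the choice of poisoned points.

## B. The Reduced Dynamics and the Early Stage

### B.1. Analysis of One Channel

**Lemma B.1.** *Let $0<m\le L^{-6}$. Suppose that $\Delta z=\delta\,\phi'(z)+e$ for $t<T$, where $0\le\delta(t)\le2L^{-4}$ and $\sum_{t<T}|e(t)|\le L^{-4}m$. Put $s(t)=\sum_{t'<t}\delta(t')$. There is $\lambda=O(L^{-4})$, depending only on $L$, such that for $t\le T$:*

1. *If $z(0)\le m$ and $s(t)\le(1-\lambda)/m$, then $z(t)<1/L$.*
2. *If $z(0)=m$, then $|z(t)-(s(t)-1/m)_+|\le\lambda/m$. If also $s(t)\ge(1+\lambda)/m$, then $z(t)\ge1$.*

*Proof.* The map $z\mapsto z+\delta\phi'(z)$ is increasing, so it suffices to treat $z(0)=m$. The drift is nonnegative, and hence $z\ge m/2$ throughout. Let $t_*$ be the first time at which $z\ge1/L$. For $t<t_*$, we have $z(t+1)/z(t)=1+O(L^{-4})$ and

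$$\frac1{z(t)}-\frac1{z(t+1)}=\delta(t)\frac{z(t)}{z(t+1)}+\frac{e(t)}{z(t)z(t+1)} .$$

Summing gives, for $t\le\min\{t_*,T\}$,

$$\frac1m-\frac1{z(t)}=(1+O(L^{-4}))\,s(t)+O(L^{-4}/m).$$

Thus $s(t)\le(1+O(L^{-4}))/m$ at these times. If $t_*\le T$, then $s(t_*)=(1+O(L^{-4}))/m$, because $1/z(t_*)\le L\le L^{-4}/m$.

After $t_*$ we have $z\ge1/(2L)$, so every step has drift at least $\delta/(4L^2)$. The total drift up to and including the last step that starts with $z<1$ is at most $2$. The steps after $t_*$ that start with $z<1$ therefore contribute $O(L^2)$ to $s$. All other steps have drift exactly $\delta$. Hence $z(t)=s(t)-s(t_*)+O(L^2)$. Since $L^2\le L^{-4}/m$, both claims follow when the constant in $\lambda$ is large enough. □

### B.2. Proof of Lemma 6.1

Since $g_i\le1$, we have $\delta_k\le2h$ and $\delta_0\le\rho h$. Thus $\delta_j\le2L^{-4}$. As $\phi'(z)\le|z|$, the function $\phi'$ changes by a factor $1+O(\delta_j)$ between $z$ and $z+\delta_j\phi'(z)$. Consequently,

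$$\Delta A_j=(1+o(1))N_j\delta_j=o(1),\qquad \Delta E_j=(1+o(1))E_jN_j\delta_j . \tag{7}$$

Let $\mathcal R_j=\{i:S_i=\{j\}\}$. The set $\mathcal R_k$ contains every non-target point with feature $k$, and $\mathcal R_0=\mathcal I_{oc}$. Therefore

$$\beta_j^2|\mathcal R_j|=\Omega(n/K)\quad\text{and}\quad Q_j=\Omega(1)\qquad(j\in J).$$

Also $Q_j\le2+\rho$ for all $j$, and every $S_i$ meets $J$.

We prove by induction that

$$s_j(t)\le L^5R(t)/\sigma_0\qquad\text{for all }j\in J. \tag{8}$$

This holds at $t=0$. Assume it for all $t\le T$. Steps 1–3 concern these times.

**Step 1: Cross terms.** Put $\Lambda(t)=\frac\eta n\sum_{t'<t}\sum_ig_i(t')$. Then $\Lambda\le\sum_{j\in J}s_j$, so (8) gives

$$\Lambda/\sqrt d\le L^5\sigma_0^2R . \tag{9}$$

By (2), orthogonality and Lemma A.1,

$$\Delta z_{j,c}=\delta_j\phi'(z_{j,c})+e_{j,c},\qquad |e_{j,c}|\le2L\sigma\beta_j\,\Delta\Lambda/\sqrt d .$$

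Hence

$$\sum_{t'<t}\max_c|e_{j,c}(t')|\le2L^6\theta\sigma_0\beta_jR(t). \tag{10}$$

Similarly, for $\omega\in\mathcal W_i$, the increment of $\langle\mathbf w_c,\omega\rangle$ is the nonnegative drift $\frac\eta ng_i\|\omega\|_2^2\,\phi'(\langle\mathbf w_c,\omega\rangle)$ plus an error of size at most $4L\sigma\sigma_\omega\Delta\Lambda/\sqrt d$.

Define $V_i$ in the same way as $A_j$. That is, $V_i(0)=0$, and $\Delta V_i$ is the change in $\sum_{\omega\in\mathcal W_i}f(\omega)$ that these drifts alone would cause. Since $\phi$ is increasing and $1$-Lipschitz,

$$0\le\Delta V_i\le4C\sigma^2\eta g_i/n . \tag{11}$$

Summing the initial values and the errors, we obtain

$$|f(\mathbf u^j)-A_j|+\Big|\sum_{\omega\in\mathcal W_i}f(\omega)-V_i\Big|=O\big(CL\theta+CL^6\theta^2R\big)=o(\chi). \tag{12}$$

**Step 2: Noise contributes little to every margin.** Fix $i$ and choose $j\in S_i\cap J$. Put

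$$\mu=\frac{4C\sigma^2}{\beta_j^2|\mathcal R_j|}=O(L\theta^2\sigma_0).$$

By (8) and (11), the average of $V_{i'}$ over $\mathcal R_j$ is at most $\mu s_j=O(L^6\theta^2R)=o(\chi)$. At each time, at least half of the points of $\mathcal R_j$ therefore have margin at most $A_j+o(\chi)$.

Suppose that $V_i>\chi/2$ at some time. Since every $A_l\ge0$, the margin of point $i$ is then at least $A_j+\chi/2-o(\chi)$. It follows that $g_i\le g_{i'}$ for at least half of the points $i'\in\mathcal R_j$. By (11), $\Delta V_i\le2\mu\delta_j$ at that time.

Now start from the last time up to $t$ at which $V_i\le\chi/2$. Since $\chi$ is nondecreasing,

$$V_i(t)\le\chi(t)/2+4C\sigma^2\eta/n+2\mu s_j(t)=(\tfrac12+o(1))\chi(t).$$

Together with (12), this gives $|y_iF(\hat{\mathbf x}_i)-\sum_{l\in S_i}A_l|\le\chi$ for every $i$. The function $a\mapsto\log(1+e^a)$ is $1$-Lipschitz and every $E_l\ge1$. Hence, for all $i$ and $j$,

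$$g_i\le\frac{e^\chi}2,\qquad \frac{e^{-\chi}hQ_j}{1+E_j}\le\delta_j\le\frac{e^\chi hQ_j}{E_j} . \tag{13}$$

Equations (7) and (13) give (3). Summing its upper bound yields

$$E_j\le1+2Ce^\chi(2+\rho)\tau,\qquad A_j\le L+\chi+\log(1+\tau)\le2R/\sigma_0 . \tag{14}$$

**Step 3: Closing the induction.** Call a time *moderate* if $R\le L^2$. All times with $\tau\le e^{1/\sigma_0}$ are moderate, and $\chi=o(1)$ at moderate times.

By (10), Lemma B.1 applies to each $z_{j,c}$ at moderate times, for any $m\in[\sigma_0\beta_j/L,\,L\theta]$. It also applies to $Z_j$, since the drift map is increasing and the error of the maximum is at most $\max_c|e_{j,c}|$. Write $m_j=Z_j(0)=\sigma_0\beta_jM_j$. Since the drifts are nonnegative, at moderate times we have

$$z_{j,c}\ge-2L\theta,\qquad A_j=o(1)\ \text{ for }t\le t_j,\qquad Z_j\ge\frac1{2L}\ \text{ for }t\ge t_j . \tag{15}$$

The middle assertion follows from (7), (12) and the bound $f(\mathbf u^j)\le CL^{-3}$ before $t_j$.

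Fix $j\in J$. At moderate times before $t_j$, (13) gives $\delta_j=\Omega(h)$, while Lemma B.1 gives $s_j<(1+\lambda)/m_j\le3/\sigma_0$. These times thus satisfy $\tau=O(1/\sigma_0)$, which is well inside the moderate range. Therefore

$$h\min\{t_j,T\}=O(1/\sigma_0),\qquad s_j(\min\{t_j,T\})\le4/\sigma_0 .$$

We claim that $Z_j(t)\ge1/(2L)$ for all $t_j\le t\le T$. For moderate $t$, this is (15). If the claim holds on $[t_j,t)$, then $N_j\ge(2L)^{-4}$ there, and summing (3) gives (4) at time $t$. If $t$ is not moderate, then $\log\tau\ge1/\sigma_0$ and $\chi=o(\log\tau)$. In that case (4) and (12) give $f_t(\mathbf u^j)\ge\frac12\log\tau\ge C$, which forces $Z_j(t)\ge1$. This proves the claim.

By (7), the claim implies $\delta_j\le2(2L)^4\Delta A_j$ from $t_j$ on. Using (14), we conclude that

$$s_j(T+1)\le\frac4{\sigma_0}+\frac{64L^4R(T)}{\sigma_0}+1\le\frac{L^5R(T+1)}{\sigma_0}.$$

This completes the induction. Parts (b) and (c), and the first assertion of (a), now hold for all $t$.

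**Step 4: Test noise.** The patch norms of a training point sum to at most $5\sigma$, so $\|\mathbf w_c\|_2\le2\sigma_0\sqrt d+5\sigma\Lambda$. With probability at least $1-2CPe^{-L^2/2}\ge1-1/d$, every Gaussian patch $\omega$ of a fresh point satisfies $|\langle\mathbf w_c,\omega\rangle|\le L\sigma_\omega\|\mathbf w_c\|_2/\sqrt d$ for all $c$. By $|\phi(z)|\le|z|$ and (9), these patches contribute at most $4CL\theta+10CL^6\theta^2R\le\chi$. □

### B.3. Proof of Lemma 6.2

For a random attack, Lemmas A.1 and A.2 give, at all times,

$$Q_k=1+o(1),\qquad Q_0=\kappa+\frac\rho{n_{po}}\sum_{i\in\mathcal I_b\setminus\mathcal I_{oc}}\frac1{E_{k_i}} . \tag{16}$$

Before $t_k$, (13) and (15) give $\delta_k=(\frac12+o(1))h$. Lemma B.1 gives $s_k(t_k)=(1+o(1))/m_k$. This proves the formula for $\tau_k$. In particular, $\tau_k=(1+o(1))\tau_u$ for regular $k$, and Lemma A.2 yields

$$\frac1{n_{po}}\sum_{i\in\mathcal I_b}|\tau_{k_i}-\tau_u|=o(\tau_u). \tag{17}$$

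Times of order $\tau_v$ are moderate, and (13) gives $\delta_0\le(\frac12+o(1))\rho h$ at these times. By Lemma B.1 and (R1), $\tau_0\ge(2-o(1))/(\rho m_0)=(1-o(1))\tau_v$.

Suppose now that $\tau_v\le(1-2c)\tau_u$ for a constant $c>0$. For $\tau\le(1-c)\tau_u$, (15)–(17) give $Q_0=(1-o(1))\rho$. Thus $\delta_0=(\frac12+o(1))\rho h$ at such times before $t_0$, and Lemma B.1 gives $\tau_0=(1+o(1))\tau_v$.

From $t_0$ until rescaled time $(1-c)\tau_u$, (3) and (15) give $\Delta E_0=\Omega(\rho hL^{-4})$. Hence $E_0$ reaches $L$ within a further rescaled time $L^6/\rho$. This delay is $o(\tau_v)$, because $\rho\tau_v=\tau_u/\beta\ge L^{14}$. □

## C. Clean-Label Backdoor Learning in the Late Stage

### C.1. One Active Channel

**Lemma C.1.** *If $j$ is regular and $\tau\le e^H$, then $N_j\le1+o(1)$. If also $A_j\ge1$, then $N_j\ge1$.*

*Proof.* These times are moderate. Call the channel with $G_{j,c}=M_j$ the leader. Suppose that another channel has reached $1/L$. By (R2) and Lemma B.1,

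$$s_j>\frac{1-\lambda}{(1-L^{-3})m_j}\ge\frac{1+L^{-3}/2}{m_j}.$$

By the same lemma, the leader then satisfies $z_{j,c}\ge1/(3L^3m_j)\ge L^2H/3$. With (15), this gives $f(\mathbf u^j)\ge L^2H/3-1$. However, (12) and (14) give $f(\mathbf u^j)\le2H$, a contradiction.

All other channels therefore lie in $(-1/L,1/L)$, and they contribute $o(1)$ to both $N_j$ and $f(\mathbf u^j)$. If $A_j\ge1$, the leader has $\phi(z_{j,c})\ge1-o(1)$, so $z_{j,c}\ge1$. □

*Proof of Lemma 6.3.* We have $E_k=1+o(1)$ until $t_k$. Afterwards $\Delta E_k\le(1+o(1))h$, by (3), (16) and Lemma C.1. By (4), $E_k\ge L/2$ once $\tau\ge\tau_k+L^6$, and from then on $\Delta E_k=(1+o(1))h$. Since $L^6=o(\tau_u)$, this proves (5).

For every feature $k$, regular or not, (4) and (15) give

$$\sum_{t'<t}\frac h{E_k(t')}=(1+o(1))\min\{\tau,\tau_k\}+O(L^5H).$$

Here $L^5H\le1/(L\sigma_0)=o(\tau_u)$. By (16) and (17),

$$X(t):=\sum_{t'<t}hQ_0(t')=\rho\min\{\tau,\tau_u\}+\kappa(\tau-\tau_u)_++o(\rho\tau_u). \tag{18}$$

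By (3), (15) and Lemma C.1,

$$E_0(t)\le2+(1+o(1))\big[X(t)-X(\min\{t,t_0\})\big].$$

Lemma 6.2 and (18) give $X(\min\{t,t_0\})\ge\rho\min\{\tau,\tau_u,\tau_v\}-o(\rho\tau_u)$. This proves (6).

If $\liminf\rho\beta>1$, then $E_0\ge L$ from time $(1+o(1))\tau_v$ on. At these times, $\Delta E_0=(1+o(1))hQ_0$. Since $Q_0\le\rho$, we obtain $E_0(t)\ge(1-o(1))[X(t)-(1+o(1))\rho\tau_v]_+$. By (18), this is the matching lower bound. □

### C.2. Many Active Channels

*Proof of Lemma 6.4.* Let $\tau=ht(x)$. Fix a regular index $j$ and any rescaled time in $[\tau/d,\tau]$. This time is moderate, and $j\in J$ because $\kappa_*>0$. By (4), (12) and (14), $f(\mathbf u^j)=\log\tau+O(L)$. Hence

$$\frac{\sigma_0\beta_j}C\sum_c\phi(z_{j,c})=\beta_jx+o(1). \tag{19}$$

Put $\hat s=\sigma_0\beta_js_j$. For a channel with $G_{j,c}\ge1/L$, Lemma B.1 and $|\phi(z)-z|\le1$ give

$$\sigma_0\beta_j\,\phi(z_{j,c})=(\hat s-1/G_{j,c})_++O(L^{-3}).$$

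Every channel has $\phi(z_{j,c})\ge-1$ by (15), and a constant fraction has $G_{j,c}>1$ by (R3). Thus (19) forces $\hat s=O(1)$. Lemma B.1 with $m=\sigma_0\beta_j/L$ then shows that the channels with $G_{j,c}<1/L$ satisfy $|z_{j,c}|<1/L$. Using (R3) again,

$$\beta_jx+o(1)=\frac1C\sum_{c:\,G_{j,c}>0}\Big(\hat s-\frac1{G_{j,c}}\Big)_+=\int_0^{\hat s}\frac{\#\{c:G_{j,c}>1/a\}}C\,da=\Gamma(\hat s)+o(1).$$

Therefore $\hat s=\Gamma^{-1}(\beta_jx)+o(1)$.

By Lemma B.1, $z_{j,c}\ge1$ when $G_{j,c}\hat s\ge1+\lambda$, and $|z_{j,c}|<1/L$ when $G_{j,c}\hat s\le1-\lambda$. It follows that

$$N_j/C=\bar\Phi(1/\hat s)+o(1)=\Psi(\beta_jx)+o(1),$$

uniformly on $[\tau/d,\tau]$.

On this interval, (4) shows that every $E_l$ exceeds every power of $d$. So (16) gives $Q_0=\kappa_*+o(1)$ and $Q_k=1+o(1)$. At the start of the interval, $E_j=o(\tau)$ by (14). Summing (3) over the interval proves the lemma. □

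**Lemma C.2.** *For $\beta>1$, the ratio $\Psi(\beta x)/\Psi(x)$ is continuous and strictly decreasing on $(0,\infty)$. It tends to $\beta$ as $x\to0$ and to $1$ as $x\to\infty$.*

*Proof.* For $a>0$, let

$$B(a)=-\frac{\bar\Phi(a)}{\bar\Phi'(a)}=\int_0^\infty e^{-aw-w^2/2}\,dw$$

be the Mills ratio, so that $B'=aB-1$. Change variables by $q=-\log\bar\Phi(a)$, for which $dq/da=1/B(a)$, and put $U(q)=\log(a^2/B(a))$. Then

$$U'(q)=\frac{2B(a)}a+1-aB(a).$$

The function $B(a)/a$ decreases strictly to $0$, and $aB(a)=\int_0^\infty e^{-w-w^2/(2a^2)}dw$ increases to $1$. Hence $U'$ decreases strictly to $0$.

Write $x=\Gamma(1/a_0)$ and $q_0=-\log\bar\Phi(a_0)$. Direct computation gives

$$\Psi(x)=e^{-q_0},\qquad \Psi'(x)=e^{U(q_0)},\qquad x=\int_{a_0}^\infty\frac{\bar\Phi(a)}{a^2}\,da=\int_{q_0}^\infty e^{-U(q)-q}\,dq .$$

Consequently,

$$\mathcal E(x):=\frac{x\Psi'(x)}{\Psi(x)}=\int_0^\infty e^{U(q_0)-U(q_0+q)}\,e^{-q}\,dq .$$

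This expression increases strictly to $1$ as $q_0\to\infty$, that is, as $x\downarrow0$. Since

$$\log\frac{\Psi(\beta x)}{\Psi(x)}=\int_0^{\log\beta}\mathcal E(xe^w)\,dw,$$

the ratio is strictly decreasing and tends to $\beta$ at $0$. It tends to $1$ at infinity because $\Psi(x)\to1/2$. □

## D. Proofs for Main Results

A triggered non-target point with feature $k$ has $y^pF=f(\mathbf u^0)-f(\mathbf u^k)$ plus the contribution of its Gaussian patches. Lemma 6.1(a) therefore gives the following *prediction rule*, valid with probability at least $1-1/d$ over those patches.

- A clean point with feature $k$ is classified correctly if $A_k>2\chi$.
- The attack succeeds on feature $k$ if $A_0-A_k>3\chi$.
- The attack fails on feature $k$ if $A_k-A_0>3\chi$.

Note that $\chi=o(1)$ at moderate times, and $\chi=o(\log\tau)$ whenever $\tau\ge3$.

*Proof of Theorem 5.3.* Let $\tau\ge L^7(1+\rho)\tau_u$. Lemma 6.1(c) gives $E_k\ge\frac12e^{-\chi}L^{-5}\tau$ for all $k$. Since $n_{oc}=0$, we have $Q_0\le\rho\max_kE_k^{-1}$ at all times. Summing (3), with (4) and $N_0\le C$, we obtain

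$$E_0=O\Big(L(1+\rho)e^{2\chi}\big(\sigma_0^{-1}+L^5\log\tau\big)\Big).$$

If $\tau\le e^H$, then $L^5\log\tau\le\sigma_0^{-1}$ and $\chi=o(1)$. Hence

$$E_k/E_0=\Omega(L\sigma_0\tau_u)=\Omega\big(L/\sqrt{\log C}\big)\to\infty .$$

If $\tau>e^H$, then $\log\tau\ge L^9$, and the two bounds give

$$A_k\ge(1-o(1))\log\tau,\qquad A_0=o(\log\tau). \tag{20}$$

In both cases, $A_k\ge A_k-A_0>3\chi$ for every $k$. The prediction rule proves the theorem. □

*Proof of Theorem 5.4.* The irregular features have total probability $o(1)$, so fix a regular $k$. For $\tau\ge(1+\varepsilon)\tau_u$, Lemma 6.2, (4) and $\tau_u\ge L^{14}$ give $A_k\ge\frac12\log\tau>2\chi$. This proves the claim about accuracy.

Suppose that $\liminf\rho\beta>1$, which holds automatically in part 3 because $\rho\beta\ge\kappa$. If $(1+\varepsilon)\tau_v\le\tau<\tau_k$, then $A_0\ge\log L$ by Lemma 6.2, while $A_k=o(1)$. So the attack succeeds at these times.

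It remains to consider $\tau_k\le\tau\le e^H$. Put $D=\rho(\tau_u-\tau_v)_+$. Since $\tau_k=(1+o(1))\tau_u$, Lemma 6.3 gives $E_k\le2\tau$ and

$$E_0-E_k\le D-(1-\kappa)(\tau-\tau_u)+o(\rho\tau_u+\tau), \tag{21}$$

with equality if $\liminf\rho\beta>1$.

Let $\kappa_*<1$, and put $\tau_\dagger=hT_\dagger=\tau_u+D/(1-\kappa)$. Then $\tau_\dagger=O(\sqrt d)$, so $\tau_\dagger<e^H$. We also have $\rho\tau_u\le2\tau_\dagger$. This is immediate for $\rho\le2$, and it follows from $\tau_v\le\tau_u/2$ for $\rho>2$. The right side of (21) is therefore

$$(1-\kappa)(\tau_\dagger-\tau)+o(\tau_\dagger+\tau).$$

In part 1, this gives $E_0/E_k\ge1+\Omega(1)$ for $\tau\le(1-\varepsilon)\tau_\dagger$. In part 2, it gives $E_0/E_k\le1-\Omega(1)$ for $\tau\ge(1+\varepsilon)\tau_\dagger$. The prediction rule proves both parts up to $T_H$. When $n_{oc}=0$, later times are covered by (20).

If $\kappa_*>1$, then $D=\Omega(\rho\tau_u)$, and the right side of (21) is $\Omega(\rho\tau_u+\tau)$. Thus $E_0/E_k\ge1+\Omega(1)$, which proves part 3. □

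*Proof of Theorem 5.5.* The time $t(x)$ is moderate. For regular $k$, Lemma 6.4 gives

$$A_0-A_k=\log\frac{\kappa_*\Psi(\beta x)}{\Psi(x)}+o(1).$$

The prediction rule proves the formula for $\mathrm{ASR}(t(x))$. The three ranges of $\kappa_*$ and the uniqueness of $x_*$ follow from Lemma C.2. □

*Proof of Corollary 5.6.* The prediction rule now compares $rA_0$ with $A_k$, with tolerance $(r+2)\chi$. Times before $t_k$ are handled as in the proof of Theorem 5.4.

For regular $k$ and $\tau_k\le\tau\le e^H$, Lemma 6.3 with $\kappa=0$ gives $E_0=(1+o(1))D$ and $E_k=\tau-\tau_u+o(\tau)$. Since $D=\Omega(\tau_u)$ and $D\le\sqrt d$, we have $\tau_u=o(D^r)$ and $D^r=o(e^H)$. Hence $E_0^r/E_k\ge1+\Omega(1)$ for $\tau\le(1-\varepsilon)D^r$, and $E_0^r/E_k\le1-\Omega(1)$ for $\tau\ge(1+\varepsilon)D^r$. For $\tau>e^H$, (20) gives $A_k-rA_0>(r+2)\chi$. □
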